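# Quantization of the Mean–Variance Frontier in Bayesian Experimental Design with Additive Gaussian Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to a factor depending only on the number $n$ of observations, the smallest variance that the information gain of a Bayesian experiment can have at a given mean. The infimum is over all priors and forward models with additive Gaussian noise. If the expected information gain $U$ lies between $\log K$ and $\log(K+1)$ for an integer $K\ge1$, the smallest variance has order $\min\{(U-\log K)^2,\ \log(K+1)-U\}$, uniformly in $K$. The variance can therefore be made arbitrarily small exactly when $e^U$ is an integer. As $U$ decreases to $\log K$, the sharp coefficient of the quadratic term is $2/n$. For fixed $n$, experiments with variance $o(e^{-2U})$ asymptotically identify one of finitely many equally likely, widely separated outputs. The proof uses a divergence identity for the posterior covariance, and separated Gaussian mixtures give the matching examples.

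*Keywords:* risk-aware experimental design, information gain, utility variance, Gaussian mixtures, lower bounds

*MSC codes:* 62K05, 62F15, 62B10, 94A17

## 1 Introduction

The information delivered by an experiment is random until the data arrive. Bayesian optimal experimental design (OED) usually maximizes its mean $U$, the expected information gain (EIG) [1, 2]. Shen and Huan [3] proposed to maximize $U-\lambda V$ instead, where $V$ is the variance of the gain. In their examples, a small sacrifice of $U$ buys a large reduction of $V$. We ask how far such a reduction can go under the additive Gaussian noise used in those examples.

One case is easy. If the forward model takes $K$ equally likely values that are far apart, the experiment returns almost exactly $\log K$ nats with high probability. One might expect a suitable nonlinear model to do the same at any level of information. We show that it cannot. At every other level there is a positive variance that no prior, forward model or design can go below.

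Recent work on risk-aware OED has concentrated on criteria and their computation. Jakeman et al. [4] apply risk measures to goal-oriented posterior uncertainty. Meyer, Dahlke and Huan [5] study the conditional value-at-risk of the gain. They also show, in the scalar linear-Gaussian benchmark, that a large variance penalty selects a nearly uninformative design. In information theory, $V$ is one of two terms in a decomposition of the variance of the information density [6, 7]. We know of no earlier lower bound on $V$ in terms of $U$ for general nonlinear models.

The closest mathematical work concerns the logarithmic Schrödinger equation $-\Delta v+v=2v\log v$. By (3) below, a multiple of the predictive density solves this equation with a residual proportional to the centered gain. Its positive decaying solutions are Gaussians [8, 9]. Wei and Wu [10] proved sharp $H^1$ stability near a sum of a fixed number of these Gaussians, in the tradition of Struwe's decomposition [11]. In our problem $e^U$ is an $L^1$ mass, which $H^1$ distance does not control. We also need estimates that are uniform in the number of Gaussians, and a bound on one side that is quadratic in the residual. We obtain them directly, using the fact that the density is a Gaussian mixture.

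Our contributions, all for additive Gaussian noise in a fixed dimension $n$, are the following.

- The order of the smallest variance at every level of EIG, with the sharp coefficient $2/n$ just above each level $\log K$ (Theorem 3).
- A description of the experiments with $V=o(e^{-2U})$ as approximate $K$-way classifiers (Theorem 2).
- The best mean–variance value under a cap on the EIG as $\lambda\to\infty$ (Corollary 4), and a variance bound for Lipschitz models with Gaussian priors (Corollary 6).

Section 2 defines the frontier, Section 3 gives the lower bounds, and Section 4 gives the matching examples. Section 5 discusses limitations. Appendix A proves Theorem 2.

## 2 Problem formulation

### 2.1 Background

For a design $\xi$, consider the observation model
$$Y=G(\Theta,\xi)+\mathcal E,\qquad \mathcal E\sim\mathcal N(0,\Gamma)\ \text{ in }\mathbb R^n .$$
The prior of $\Theta$ is arbitrary, $G$ is measurable, and $\mathcal E$ is independent of $\Theta$. The matrix $\Gamma$ is positive definite and may depend on $\xi$. The utility $u(y)$ is the Kullback–Leibler divergence of the posterior given $y$ from the prior, in nats. As in [3], put
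$$U=\mathbb E[u(Y)],\qquad V=\operatorname{Var}[u(Y)],\qquad J_\lambda=U-\lambda V .$$

### 2.2 Mean–variance frontier

Multiplying the data by $\Gamma^{-1/2}$ does not change the posterior. We therefore assume
$$Y=X+Z,\qquad X=\Gamma^{-1/2}G(\Theta,\xi),\qquad Z\sim\mathcal N(0,I_n).$$
The posterior-to-prior ratio depends on $\Theta$ only through $X$. Hence $u$, $U$ and $V$ depend only on the law of $X$. A *model* is such a law with $U<\infty$. The *frontier* is
$$v_n(t)=\inf\{V:\ \text{models in }\mathbb R^n\text{ with }U=t\},\qquad t\ge0. \tag{1}$$
Every design in every problem of this form satisfies $V\ge v_n(U)$.

We write $\varphi$ for the standard Gaussian density, $p(y)=\mathbb E\varphi(y-X)$ for the predictive density, and $\Sigma(y)=\operatorname{Cov}(X\mid Y=y)$.

## 3 Lower bounds

### 3.1 An explicit inequality

**Proposition 1.** *For every model and every $a\in\mathbb R^n$,*
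$$\int p(y)^2\sum_{j=1}^n\Sigma_{jj}(y)\operatorname{sech}^2(y_j-a_j)\,dy\le 6n\|p\|_\infty\sqrt V. \tag{2}$$
*In particular, $V=0$ only if $X$ is almost surely constant.*

*Proof.* Assume $V<\infty$. Differentiating $p$ twice gives the standard identities $\Sigma=I+\nabla^2\log p$ [12] and $\mathbb E[|y-X|^2\mid Y=y]=n+\Delta p/p$. Hence
$$u=-\log p-\frac{\Delta p}{2p}-\frac n2\log(2\pi e). \tag{3}$$
Since $\Delta p/p=\Delta\log p+|\nabla\log p|^2$, we get $\nabla u=-\Sigma\nabla\log p-\frac12\operatorname{div}\Sigma$. Equivalently,
$$\operatorname{div}(p^2\Sigma)=-2p^2\nabla u .$$
For a smooth, compactly supported vector field $\mathbf F$, two integrations by parts give
$$\int p^2\operatorname{tr}(\Sigma\,D\mathbf F)\,dy=-2\int(u-U)\operatorname{div}(p^2\mathbf F)\,dy .$$
We have $\int p\operatorname{tr}\Sigma\le n$ and $\int|\nabla p|^2/p\le n$. A cutoff argument therefore extends the identity to bounded fields with bounded derivative.

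Take $\mathbf F_j=\tanh(y_j-a_j)$. The right side is at most
$$2\|p\|_\infty\int|u-U|\,\big(2\sqrt n\,|\nabla p|+np\big)\,dy,$$
and Cauchy–Schwarz gives (2). $\square$

This is an identity of Pohozaev type [13]. Testing a positive semidefinite tensor against a monotone field is the idea behind monotonicity formulas for varifolds [14]. The last assertion of the proposition is also a consequence of the uniqueness theory in [8, 9]. What we need below is the local estimate (2).

### 3.2 Structure of low-variance experiments

**Theorem 2.** *Fix $n$ and consider a sequence of models with $e^{2U}V\to0$. Write $M=e^U$ and $W=MV$. For each sufficiently late term there are an integer $K\ge1$ and points $b_1,\dots,b_K\in\mathbb R^n$ such that, along the sequence,*
$$-O(W)\le M-K\le\big(\sqrt{n/2}+o(1)\big)\sqrt{KW}. \tag{4}$$
*Moreover, $\min_{i\ne j}|b_i-b_j|\to\infty$, and*
$$\max_i\big|M\,\mathbb P(|X-b_i|\le1)-1\big|\to0,\qquad M\,\mathbb E\big[1\wedge\min_i|X-b_i|^2\big]=O(\sqrt{KW}). \tag{5}$$

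The number $K$ may tend to infinity. Since $MW\to0$, the left inequality in (4) gives $KW\to0$, and hence $e^U-K\to0$.

The two sides of (4) have different causes. Widening the clusters raises $U$ at a quadratic cost in variance. Making them overlap, or giving them unequal weights, lowers $U$ at a linear cost.

### 3.3 Order of the frontier

**Theorem 3.** *Fix $n\ge1$.*

*(a) There is $c_n>0$ such that, for all integers $K\ge1$ and all $t\in[\log K,\log(K+1)]$,*
$$c_n\min\{(t-\log K)^2,\ \log(K+1)-t\}\ \le\ v_n(t)\ \le\ \min\Big\{\frac2n(t-\log K)^2,\ 3\big(\log(K+1)-t\big)\Big\}.$$
*In particular, $v_n(t)=0$ if and only if $e^t$ is an integer.*

*(b) For every $\varepsilon>0$ there is $\delta=\delta(n,\varepsilon)>0$ such that*
$$v_n(\log K+\tau)\ge\Big(\frac2n-\varepsilon\Big)\tau^2\qquad\text{for all integers }K\ge1\text{ and }0\le\tau\le\delta/K .$$

*Proof.* The upper bound is proved in Section 4.2.

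Suppose the lower bound in (a) fails. Then there is a sequence of models with $K\le M\le K+1$ along which
$$V/\min\{(U-\log K)^2,\ \log(K+1)-U\}\to0 .$$
The denominator is at most $K^{-2}\le4e^{-2U}$, so Theorem 2 applies. Call its integer $K'$. If $K'\ge K+1$, then
$$\log(K+1)-U\le(K'-M)/M=O(V).$$
If $K'\le K$, then
$$U-\log K\le(M-K')/K=O(\sqrt V).$$
Either case contradicts the choice of the sequence.

If (b) fails, there are models with $U=\log K+\tau$, $K\tau\to0$ and $V<(2/n-\varepsilon)\tau^2$. Then $e^{2U}V\to0$ and $M-K\to0$, so the integer of Theorem 2 is eventually $K$. By (4),
$$K\tau\le M-K\le\big(\sqrt{n/2}+o(1)\big)K\sqrt V,$$
which is a contradiction. $\square$

### 3.4 Mean–variance objective

**Corollary 4.** *Fix $n$ and $t>0$ such that $e^t$ is not an integer, and let $K=\lfloor e^t\rfloor$. As $\lambda\to\infty$,*
$$\sup\{J_\lambda:\ \text{models with }U\le t\}=\log K+\frac{n+o(1)}{8\lambda}.$$

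*Proof.* The upper bound of Theorem 3(a) at level $\log K+n/(4\lambda)$ shows that the supremum is at least $\log K+n/(8\lambda)$ for large $\lambda$.

For the converse, fix $\varepsilon<2/n$ and write $U=\log K+\tau$. If $\tau\le0$, then $J_\lambda\le\log K$. If $0<\tau\le\delta/K$, part (b) gives
$$J_\lambda\le\log K+\tau-\lambda(2/n-\varepsilon)\tau^2\le\log K+\frac1{4\lambda(2/n-\varepsilon)} .$$
For the remaining values of $\tau$, part (a) bounds $V$ below by a positive constant, so $J_\lambda<\log K$ for large $\lambda$. $\square$

Strong risk aversion thus rounds the available information down to the logarithm of an integer.

## 4 Examples

### 4.1 Case 1: Linear-Gaussian benchmark

For $X\sim\mathcal N(0,sI_n)$, the utility is
$$u_s(y)=\frac n2\Big(\log(1+s)-\frac s{1+s}\Big)+\frac{s|y|^2}{2(1+s)^2}.$$
Hence
$$U=\frac n2\log(1+s),\qquad V=\frac n2\Big(\frac s{1+s}\Big)^2=\frac n2\big(1-e^{-2U/n}\big)^2\le\frac{2U^2}n .$$
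By Theorem 3(b) with $K=1$, no nonlinear model improves on this variance to leading order as $U\to0$.

### 4.2 Case 2: Separated Gaussian clusters

**Proposition 5.** *Let $\iota$ have a positive probability vector $w$ on $\{1,\dots,k\}$, with entropy $H(w)\le t$. Then*
$$v_n(t)\le\operatorname{Var}[\log w_\iota]+\frac2n\big(t-H(w)\big)^2 .$$

*Proof.* Let $\mathbf e$ be a unit vector and take $X=d\iota\mathbf e+\sqrt s\,Z'$, where $Z'$ is an independent standard Gaussian vector. Let $\pi(y)$ be the posterior law of $\iota$. The chain rule for relative entropy gives
$$u(y)=\sum_i\pi_i(y)\big[-\log w_i+u_s(y-di\mathbf e)\big]-H(\pi(y)).$$

Write $Y=d\iota\mathbf e+\sqrt{1+s}\,Z''$, with $Z''$ standard Gaussian and independent of $\iota$. Let $d\to\infty$ and $s\to s_0$. For $j\ne\iota$, the weight $\pi_j(Y)$ almost surely tends to zero faster than any power of $d$. Thus
$$u(Y)\to-\log w_\iota+u_{s_0}(\sqrt{1+s_0}\,Z'')\quad\text{almost surely}.$$
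Jensen's inequality bounds $\mathbb E[u(Y)^4]$ uniformly in $d$ and in bounded $s$. Therefore
$$U\to H(w)+\frac n2\log(1+s_0),\qquad V\to\operatorname{Var}[\log w_\iota]+\frac n2\Big(\frac{s_0}{1+s_0}\Big)^2 .$$

Let $s_*$ solve $H(w)+\frac n2\log(1+s_*)=t$. For fixed $d$, the same moment bound shows that $U$ is continuous in $s$. It is at most $H(w)\le t$ at $s=0$, and it exceeds $t$ at $s=s_*+1$ when $d$ is large. Choose $s_d\in[0,s_*+1]$ with $U=t$. Every limit point of $s_d$ equals $s_*$, and Case 1 completes the proof. $\square$

*Upper bound in Theorem 3(a).* Uniform weights on $K$ points give $v_n(t)\le\frac2n(t-\log K)^2$.

For the other bound we may assume $t>\log K$. Take $K+1$ weights $w_i=x_i/(K+1)$, with $x_1=1+a$, $x_2=1-a$ and all other $x_i=1$. With $g(x)=x\log x-x+1$,
$$\log(K+1)-H(w)=\frac1{K+1}\sum_ig(x_i).$$
As $a$ ranges over $[0,1)$, this takes every value in $[0,2\log2/(K+1))$. That interval contains $[0,\log(1+1/K))$, so we can arrange $H(w)=t$.

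The function $3g(x)-x\log^2x$ vanishes at $1$ and has derivative $(1-\log x)\log x$. It is therefore nonnegative on $(0,2]$, and
$$\operatorname{Var}[\log w_\iota]\le\frac1{K+1}\sum_ix_i\log^2x_i\le3\big(\log(K+1)-t\big).$$
Proposition 5 now gives the bound. $\square$

For $t>0$ these examples have $s_d>0$. A quantile transform in the direction $\mathbf e$ then realizes them with a standard Gaussian prior and a smooth forward model.

Taking $e^t=K+\frac12$ gives models with $V=O(e^{-2U})$ for which $e^U$ stays away from the integers. The scale $e^{-2U}$ in Theorem 2 is therefore sharp.

### 4.3 Case 3: Lipschitz forward models

With a Gaussian prior, the zeros at $\log2,\log3,\dots$ can be approached only by increasingly steep forward models.

**Corollary 6.** *There is $c_n'>0$ with the following property. If $\Theta$ is standard Gaussian in any finite dimension and $\theta\mapsto\Gamma^{-1/2}G(\theta,\xi)\in\mathbb R^n$ is $L$-Lipschitz, then*
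$$V\ge c_n'\min\{U^2,\ e^{-2U}(1+L)^{-2}\}.$$

*Proof.* Suppose the ratio of $V$ to this minimum tends to zero along a sequence. Then Theorem 2 applies. If $K=1$ along a subsequence, (4) gives $U\le M-1=O(\sqrt V)$, a contradiction.

Otherwise $K\ge2$ eventually. The set $E=\{\theta:|X(\theta)-b_1|\le1\}$ then has probability $(1+o(1))/M\le2/3$. Let $E^h$ be its $h$-neighborhood, where $h=1/(1+L)$. The Gaussian isoperimetric inequality [15] states that
$$\mathbb P(E^h)\ge\Phi\big(\Phi^{-1}(\mathbb P(E))+h\big),$$
where $\Phi$ is the standard normal distribution function. Since $\Phi'/\Phi$ is bounded away from zero on each left half-line, $\mathbb P(E^h\setminus E)\ge ch/M$.

On $E^h\setminus E$ we have $1<|X-b_1|\le2$, so $X$ is at distance at least $1$ from every $b_i$. By (5), $h=O(M\sqrt V)$, again a contradiction. $\square$

## 5 Conclusions

Under additive Gaussian noise in a fixed dimension, the variance of the information gain can be driven to zero only at the levels $U=\log K$. Theorem 3 gives the order of the unavoidable variance at all other levels.

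The result has three limitations. First, the frontier is taken over all models and is $O(e^{-2t})$ at large $t$, so a particular family of designs may lie far above it. Second, the constant $c_n$ comes from a compactness argument and is not explicit. Whether it can be taken of order $1/n$, as part (b) suggests, remains open. Third, the phenomenon depends on the noise. If $\Theta$ is uniform on a circle and the noise is uniform on an arc covering a fraction $e^{-t}$ of it, then $u\equiv t$. It would be useful to know which other noise laws force quantization.

## Appendix A. Proof of Theorem 2

All statements below concern sufficiently late terms of the sequence. Each $o(1)$ is uniform in the indices and points under consideration. Constants $c,C$ may depend on the sequence and on two fixed radii $R,R'$, while $C_n$ depends only on $n$. Balls are closed. Note that $W\le MW\to0$.

### A.1 Rescaling and local limits

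Let $\mu$ be $M$ times the law of $X$, and define
$$f(y)=\int e^{-|y-x|^2/2}\mu(dx),\qquad \nu_y(dx)=\frac{e^{-|y-x|^2/2}}{f(y)}\mu(dx),\qquad P(dy)=(2\pi)^{-n/2}f(y)\,dy .$$
Then $P(\mathbb R^n)=M$ and $P(dy)\nu_y(dx)=\varphi(y-x)\,dy\,\mu(dx)$. The centered utility $r=u-U$ satisfies
$$r(y)=\int\log\frac{d\nu_y}{d\mu}\,d\nu_y=-\log f(y)-\frac12\int|y-x|^2\nu_y(dx), \tag{A.1}$$
with $\int r\,dP=0$ and $\int r^2dP=W$. If $\ell(x)$ is any positive multiple of $e^{-|y-x|^2/2}$, then
$$r(y)=\frac NL-\log L,\qquad\text{where }L=\int\ell\,d\mu,\quad N=\int\ell\log\ell\,d\mu. \tag{A.2}$$

**Lemma A.1.** *The masses of unit balls under $\mu$ are uniformly bounded. Every subsequential vague limit of translates of $\mu$ is either zero or a unit point mass.*

*Proof.* Put $v=\int(x-y)\,\nu_y(dx)$. Jensen's inequality gives $f(y+w)\ge f(y)e^{w\cdot v-|w|^2/2}$. If $f(y)\ge e^2$, then $f\ge e$ on half of the unit ball about $y$. There $r\le-\log f\le-1$, contradicting $W\to0$. So $f\le e^2$, which bounds the masses of unit balls. In particular, integrals of continuous functions with Gaussian decay pass to vague limits.

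Since $f=M(2\pi)^{n/2}p$, Proposition 1 gives
$$\sup_a\int f^2\sum_j\Sigma_{jj}\operatorname{sech}^2(y_j-a_j)\,dy\le CM\sqrt V\to0 .$$
Also,
$$f(y)^2\Sigma_{jj}(y)=\frac12\iint(x_j-x_j')^2e^{-|y-x|^2/2-|y-x'|^2/2}\mu(dx)\mu(dx').$$
By Fatou's lemma, every limit of translates has the form $m\delta_b$ with $m\ge0$. If $m>0$, then (A.1) shows that the translates of $r$ converge pointwise to $-\log m$. Fatou's lemma gives $m\log^2m\le\lim W=0$, so $m=1$. $\square$

**Clusters.** Choose a maximal family $a_1,\dots,a_K$ with $\mu(B(a_i,1))\ge\frac12$ and $|a_i-a_j|\ge3$ for $i\ne j$. The family is finite. We allow $K=0$ until Lemma A.2 excludes it.

Fix $R>0$ such that $\gamma:=R^2/4-n/2-2\ge1$. Put $A_i=B(a_i,R+1)$ for $1\le i\le K$, and let $A_0$ be the complement of their union. Write $m_i=\mu(A_i)$ for $i\ge0$. For $i\ge1$, let $b_i$ be the barycenter of $\mu$ on $A_i$, and put
$$s_i=\int_{A_i}|x-b_i|^2d\mu,\qquad \eta_i=\int_{A_i^c}e^{-|x-b_i|^2/4}d\mu,\qquad d_i=\min_{j\ne i}|b_i-b_j| .$$

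By Lemma A.1, every limit of $\mu(a_i+\cdot)$ is a unit point mass in $B(0,1)$. Such a limit cannot charge two disjoint balls, so the mutual distances of the $a_i$ tend to infinity. Consequently the $A_i$ are disjoint, $A_i\subset B(b_i,R+3)$, and
$$\mu(b_i+\cdot)\to\delta_0,\qquad |m_i-1|+s_i+\eta_i=o(1),\qquad \min_id_i\to\infty. \tag{A.3}$$

Now let $x\in A_0$, and suppose $\mu(x+\cdot)\to\delta_b$ along a subsequence. By maximality, some $a_i$ lies within distance $3$ of $x+b$. Since $B(a_i,1)$ has mass at least $\frac12$, in fact $|x+b-a_i|\le1+o(1)$. Hence $|b|\ge R$. It follows that
$$\sup_{x\in A_0}\int e^{-|x-x'|^2/4}\mu(dx')\le e^{-R^2/4}+o(1). \tag{A.4}$$

Sums over $i$ run from $1$ to $K$. Define $\omega(d)=e^{-d^2/8}/d$ and
$$\Lambda=\sum_i(m_i-1),\qquad S=\sum_is_i,\qquad D=m_0+S,\qquad \Omega=\sum_i\omega(d_i),$$
with $\Omega=0$ if $K\le1$. Thus $M-K=\Lambda+m_0$. We use repeatedly that $\sup_x\sum_ie^{-\alpha|x-b_i|^2}$ is bounded in terms of $n$ and $\alpha>0$, because the $b_i$ are $1$-separated.

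### A.2 A variational bound

**Lemma A.2.** *We have $(\gamma+1)m_0+cS\le\sum_im_i\log m_i+C\Omega$. In particular, $K\ge1$.*

*Proof.* **Step 1: Choose a trial posterior.** We use the standard variational bound for relative entropy [16, 17]. For $i\ge0$, let $f_i(y)=\int_{A_i}e^{-|y-x|^2/2}d\mu$. For $i\ge1$, let
$$\pi_i(y)=\frac{e^{-|y-b_i|^2/2}}{\sum_je^{-|y-b_j|^2/2}} .$$
Define
$$q(x,y)=\begin{cases}\pi_i(y)\,e^{-|y-x|^2/2}/f_i(y),&x\in A_i,\ i\ge1,\\ e^{R^2/4}e^{-|y-x|^2/2},&x\in A_0.\end{cases}$$
Then $\int q\,d\mu\le1+e^{R^2/4}f_0$. The inequality $\log z\le z-1$ gives
$$r(y)\ge\int\log q(x,y)\,\nu_y(dx)-e^{R^2/4}f_0(y).$$
By (A.4),
$$e^{R^2/4}\int f_0\,dP=2^{-n/2}e^{R^2/4}\int_{A_0}\!\int e^{-|x-x'|^2/4}\mu(dx')\mu(dx)\le m_0 .$$
Integrating the bound on $r$ against $P$ yields
$$0\ge(\gamma+1)m_0+\sum_im_i(I_i-\log m_i)-\Xi,\qquad \Xi=\sum_i\int_{A_i}\mathbb E[-\log\pi_i(x+Z)]\,\mu(dx).$$
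Here $I_i$ is the EIG of the model $\rho_i=\mu|_{A_i}/m_i$.

**Step 2: Bound the information within a cluster.** For $x,x'\in A_i$, the total variation distance between $\mathcal N(x,I)$ and $\mathcal N(x',I)$ is at least $c|x-x'|$. Pinsker's inequality and the triangle inequality give
$$I_i\ge\frac{c^2}2\iint|x-x'|^2d\rho_i\,d\rho_i=\frac{c^2s_i}{m_i}.$$

**Step 3: Bound the overlap.** We have $-\log\pi_i\le\sum_{j\ne i}\log(1+\pi_j/\pi_i)$. Fix $j\ne i$ and $x\in A_i$. Put $d=d_{ij}:=|b_i-b_j|$, $\delta=|x-b_i|$ and $\alpha=d/2-\delta$, so that $\alpha\in[d/4,d/2]$. At the point $x+Z$ we have $\log(\pi_j/\pi_i)\le d(Z_1-\alpha)$ for a standard normal variable $Z_1$. Moreover,
$$\mathbb E\log\big(1+e^{d(Z_1-\alpha)}\big)\le\frac{e^{-\alpha^2/2}}d\int_{\mathbb R}\log(1+e^v)\,e^{-\alpha v/d}\,dv\le C\omega(d)e^{d\delta/2}.$$
Since $e^{d\delta/2}\le e+d^2\delta^2e^{(R+3)d/2}$ and the separation tends to infinity,
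$$\Xi\le C\sum_{i\ne j}\omega(d_{ij})+o(S).$$

Assign each pair to a member with the smaller nearest-neighbor distance. For fixed $i$, the points $b_j$ with $d_j\ge d_i$ are $d_i$-separated. At most $(2k+3)^n$ of them satisfy $kd_i\le d_{ij}<(k+1)d_i$. Summing over $k\ge1$ gives $\sum_{i\ne j}\omega(d_{ij})\le C\Omega$.

Step 2 absorbs the term $o(S)$, and the inequality follows. If $K=0$, it would give $M=m_0\le0$. $\square$

### A.3 Variance between neighboring clusters

The utility dips where two clusters can be confused. The next lemma shows that a small amount of additional prior mass cannot cancel this dip.

**Lemma A.3.** $\Omega\le CW+o(D)$.

*Proof.* Assume $K\ge2$. For each $i$, choose a nearest neighbor $b_j$ of $b_i$ and put $z_i=(b_i+b_j)/2$. Let $\kappa$ have density $|x-b_k|^2$ on $A_k$ for $k\ge1$, and density $1$ on $A_0$, with respect to $\mu$. Its total mass is $D$. Call $i$ *clean* if $\kappa(B(z_i,2d_i))\le d_i^{-3}$.

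**Step 1: Indices that are not clean.** For such an index,
$$\omega(d_i)\le d_i^3\,\omega(d_i)\,\kappa(B(b_i,3d_i))\le o(1)\int e^{-|x-b_i|^2/162}\kappa(dx).$$
These indices contribute $o(D)$ in total.

**Step 2: Expand near a clean midpoint.** The function
$$\psi(\sigma)=2\cosh\sigma\,\log(2\cosh\sigma)-2\sigma\sinh\sigma$$
equals $2\log2>1$ at zero and tends to zero as $|\sigma|\to\infty$. Fix $\sigma_0\in(0,1)$ and $T>2$ such that $\psi\ge1$ on $[-\sigma_0,\sigma_0]$ and $\psi\le\frac12$ for $|\sigma|\ge T-1$.

For a clean $i$, write $d=d_i$, $z=z_i$ and $\mathbf e=(b_j-b_i)/d$. Let $\mathcal R_i$ be the set of points
$$y=z+w+2\sigma\mathbf e/d,\qquad w\perp\mathbf e,\quad|w|\le1,\quad|\sigma|\le T .$$
Then $\mathcal R_i\subset B(z,2)$. In (A.2), use
$$\log\ell(x)=(y-z)\cdot(x-z)-|x-z|^2/2+d^2/8 .$$
This is affine in $\sigma$, and $f(y)=e^{-d^2/8-|y-z|^2/2}L$.

Call $B(b_k,d^{-5/4})$ the inner ball of cluster $k$. On each inner ball that meets $B(z,2d)$, the function $\log\ell$ varies by $o(1)$. Let $F$ be $B(z,2d)$ with all inner balls removed. Cleanness gives $\mu(F)\le d^{5/2}d^{-3}=d^{-1/2}$. The complement of $F$ has three parts.

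- The inner balls of $i$ and $j$ each have mass $1+o(1)$, by cleanness. On them, $\log\ell$ equals $-\sigma+o(1)$ and $\sigma+o(1)$, respectively.
- For $k\ne i,j$, the inequality $|b_k-b_i|\ge d$ gives $|b_k-z|^2\ge d^2/4+|b_k-b_j|^2/2$. If the inner ball of $k$ meets $B(z,2d)$, then on that ball $\log\ell\le-|b_k-b_j|^2/4+|b_k-b_j|+6T+o(1)$.
- Outside $B(z,2d)$, we have $\log\ell\le-|x-z|^2/4$.

The last two parts contribute $o(1)$ to both $L$ and $N$. Writing $L_F=\int_F\ell\,d\mu$ and $N_F=\int_F\ell\log\ell\,d\mu$, we obtain
$$L=2\cosh\sigma+L_F+o(1),\qquad N=2\sigma\sinh\sigma+N_F+o(1). \tag{A.5}$$

**Step 3: Exclude cancellation.** We claim that $\int_{-T}^Tr^2\,d\sigma\ge c$, uniformly in clean $i$ and in $w$. Otherwise, along a subsequence, there is one such line containing three points at which $r=o(1)$, with $\sigma$ in $[-T,-T+1]$, $[-\sigma_0,\sigma_0]$ and $[T-1,T]$, respectively.

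Jensen's inequality gives $N_F\ge L_F\log(L_F/\mu(F))$. With (A.2) and (A.5), this implies
$$r\ge\frac{L_F}{2L}\log d-C .$$
At the three points we therefore have $L_F=o(1)$. Then (A.2) and (A.5) give $N_F=\psi(\sigma)+o(1)$ there.

The function $v\mapsto\max\{ve^v,0\}$ is convex and differs from $ve^v$ by at most $1/e$. Hence $N_F$ is within $\mu(F)/e=o(1)$ of a convex function of $\sigma$. That function is at least $1-o(1)$ at the middle point and at most $\frac12+o(1)$ at the outer points, which is impossible.

**Step 4: Sum over clean indices.** On $\mathcal R_i$ we have $f\ge ce^{-d^2/8}$ and $dy=(2/d)\,d\sigma\,dw$. Step 3 gives
$$\int_{\mathcal R_i}r^2\,dP\ge c\,\omega(d_i).$$
It remains to bound the overlap of these regions. Let $y\in\mathcal R_i$ and $\varrho=\min_k|y-b_k|$. Then $|\varrho-d_i/2|\le2$, so $d_i\ge\varrho$ and $b_i\in B(y,2\varrho)$. A ball of radius $2\varrho$ contains at most $5^n$ points that are $\varrho$-separated. So $y$ lies in at most $5^n$ regions, and the clean indices contribute at most $CW$. $\square$

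### A.4 Expansion near a cluster and the lower bound in (4)

Fix $R'\ge1$ and translate so that $b_i=0$. For $y=z$ with $|z|\le R'$, use $\ell=e^{z\cdot x-|x|^2/2}$ in (A.2).

On $A_i$, both $\ell-1$ and $\ell\log\ell$ equal $z\cdot x+O(|x|^2)$. The linear terms integrate to zero because $b_i$ is the barycenter. Off $A_i$, we have $\ell(1+|\log\ell|)\le Ce^{-|x|^2/4}$. Thus $L=m_i+O(s_i+\eta_i)$ and $N=O(s_i+\eta_i)$.

Put $\zeta_i=|m_i-1|+s_i+\eta_i$, and recall that $g(\ell)=\ell\log\ell-\ell+1$. Since $r=N-(L-1)+O(\zeta_i^2)$,
$$r(b_i+z)=1-m_i+\int_{A_i}g(\ell)\,d\mu+\int_{A_i^c}(\ell\log\ell-\ell)\,d\mu+O(\zeta_i^2). \tag{A.6}$$
In particular, $|m_i-1|\le C(|r|+s_i+\eta_i)$ throughout $B(b_i,1)$. These balls are disjoint and have $P$-mass at least $c$. Therefore
$$\sum_i\zeta_i^2\le CW+C\sum_i(s_i^2+\eta_i^2).$$

The contributions of $A_0$ to the $\eta_i$ sum to at most $Cm_0$. The contribution of the other clusters to $\eta_i$ is at most $Ce^{-d_i^2/5}=o(\omega(d_i))$. Using (A.3) and Lemma A.3, we obtain
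$$\sum_i\zeta_i^2+\Omega\le CW+o(D). \tag{A.7}$$

Insert $m\log m\le(m-1)+(m-1)^2$ and (A.7) into Lemma A.2, and absorb the term $o(D)$. This gives
$$\gamma m_0+c_*S\le\Lambda+CW, \tag{A.8}$$
where $c_*>0$ does not depend on $R'$. It follows that $M-K\ge\Lambda\ge-CW$, which is the lower bound in (4). Since $\Lambda=o(K)$, it also follows that $M-K=o(K)$.

### A.5 The upper bound in (4)

**Step 1: Test the expansion.** Let $h(z)=(|z|^2-n-2)/2$ and take $R'\ge\sqrt{n+2}$. We integrate (A.6) against $h\varphi$ over $B'=B(0,R')$, one term at a time.

The term $1-m_i$ gives $\beta(m_i-1)$, where $\beta=-\int_{B'}h\varphi$. We have $\beta\ge1$, because $\int h\varphi=-1$ and $h\ge0$ off $B'$.

For $x\in A_i$, the identity $\ell(z)\varphi(z)=\varphi(z-x)$ gives
$$\int\ell\log\ell\;h\varphi=\frac{|x|^2}2+\frac{|x|^4}4,\qquad\int\ell\,h\varphi=\frac{|x|^2}2-1 .$$
Hence $\int g(\ell)h\varphi=|x|^4/4\ge0$. Also,
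$$0\le g(\ell)\le(\log\ell)^2\max\{1,\ell\}\le|x|^2(|z|+R+3)^2e^{(R+3)|z|}.$$
So $\int_{B'}g(\ell)h\varphi\ge-\vartheta|x|^2$, where $\vartheta\to0$ as $R'\to\infty$ with $R$ fixed.

For $x\in A_0$, we use $\ell\log\ell-\ell\ge-2\sqrt\ell$ where $h\ge0$, together with
$$\int\sqrt\ell\,|h|\varphi=e^{-|x|^2/8}\,\mathbb E|h(Z+x/2)| .$$
Where $h<0$ we have $|z|^2<n+2$, so $|\ell\log\ell-\ell|\le C_ne^{-|x|^2/4}$. Together these give
$$\int_{B'}(\ell\log\ell-\ell)\,h\varphi\ge-C_ne^{-|x|^2/9},$$
with a constant independent of $R$ and $R'$.

The other clusters contribute $O(e^{-d_i^2/5})$. Summing over $i$ and using (A.7), we get
$$\beta\Lambda\le\mathcal T+\vartheta S+C_nm_0+CW+o(D),\qquad \mathcal T=\sum_i\int_{B'}r(b_i+z)h(z)\varphi(z)\,dz. \tag{A.9}$$

**Step 2: Apply Cauchy–Schwarz.** Since $\int r\,dP=0$, we have $\mathcal T=\int r\Psi\,dP$, where
$$\Psi(y)=1+\sum_i\mathbf 1_{B(b_i,R')}(y)\,h(y-b_i)\,\frac{e^{-|y-b_i|^2/2}}{f(y)} .$$
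By (A.3), $f(b_i+z)=(1+o(1))e^{-|z|^2/2}$ on $B'$. Each of the $K$ disjoint balls therefore contributes at most
$$\mathbb E\big(1+h(Z)\big)^2+o(1)=n/2+o(1)$$
to $\int\Psi^2dP$. Outside the balls $\Psi=1$, and that region has $P$-mass
$$M-K\big(\mathbb P(|Z|\le R')+o(1)\big)=K\big(\mathbb P(|Z|>R')+o(1)\big).$$
Consequently,
$$\mathcal T^2\le KW\big(n/2+\mathbb P(|Z|>R')+o(1)\big).$$

**Step 3: Choose the radii.** Let $\varepsilon\in(0,\frac14)$. First choose $R$ so that $\varepsilon\gamma\ge1+C_n$, with $C_n$ from (A.9). Then choose $R'$ so that $\vartheta\le\varepsilon c_*$ and $\mathbb P(|Z|>R')\le\varepsilon$.

By (A.8), each of $\vartheta S+C_nm_0$, $m_0$ and the term $o(D)$ is at most $\varepsilon(\Lambda+CW)$. Since $\beta\ge1$, (A.9) gives
$$(1-2\varepsilon)\max\{\Lambda,0\}\le\sqrt{KW(n/2+2\varepsilon)}+CW .$$
Hence
$$M-K=\Lambda+m_0\le\frac{1+\varepsilon}{1-2\varepsilon}\sqrt{KW(n/2+2\varepsilon)}+CW .$$
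The integer $K$ does not depend on $R$ or $R'$, and $W=o(1)\sqrt{KW}$. Letting $\varepsilon\to0$ proves the upper bound in (4).

Finally, fix any admissible $R$. The separation of the $b_i$ and the first statement in (5) follow from (A.3). The second statement follows from (A.8) and (4), since
$$M\,\mathbb E\big[1\wedge\min_i|X-b_i|^2\big]\le D\le C(\Lambda+CW)=O(\sqrt{KW}).\qquad\square$$
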